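# Tight Lower Bounds for Learning Equilibria in Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly $N$ players who do not know their payoffs can find a coarse correlated equilibrium by repeated play, when every player observes the expected payoff of each of his actions. We show that after $T$ rounds every deterministic protocol has error $\tilde\Omega\left(\min\left\{\frac{1}{\sqrt T},\frac{N}{T^{3/2}}\right\}\right)$ on some game with polynomially many actions. This holds even if the feedback is exact, the players share everything they observe, and the output is an arbitrary distribution. The best published bound in this generality is $\tilde\Omega(T^{-3/2})$, which comes from two-player zero-sum games. We also give a protocol that matches our bound up to logarithmic factors. Thus the number of rounds needed to reach error $\epsilon$ deterministically is $\tilde\Theta\left(\min\{\epsilon^{-2},(N/\epsilon)^{2/3}\}\right)$.

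JEL classification: C72, C73

## 1. Introduction

An equilibrium is a more convincing prediction if the players can find it by playing. No-regret learning gives such a justification for the min-max equilibrium of a zero-sum game and, in general games, for the coarse correlated equilibrium. If each player has $d$ actions and runs the multiplicative weights update (MWU) algorithm, then the average play over $T$ rounds is an equilibrium up to an error of $O(\sqrt{\ln d/T})$, however many players there are [8].

Daskalakis, Deckelbaum and Kim [5] asked for the best rate at which players who start out ignorant of the game can reach equilibrium. For two-player zero-sum games they gave no-regret dynamics with error $\tilde O(1/T)$, and they proved a lower bound of $\Omega(1/T)$ for time averages. Their upper bound has since been simplified [23] and extended to general games with $N$ players [26, 6, 7, 25, 17, 1]. The best current rate is $O(\sqrt N\ln d/T)$ [24, 9].

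Lower bounds have lagged behind. The bound of [5] rests on a mistake in the first round, which stays in the time average forever. It does not limit how fast the players can *learn* an equilibrium, and indeed [5] suspected that the final strategies could converge faster. For two-player zero-sum games this question was recently settled in the query model. Karmarkar, O'Carroll and Sidford [14, 15] achieve error $\tilde O(T^{-3/2})$, and Kornowski and Shamir [16] show that this is optimal for deterministic algorithms. Wu and Fang [28] extend the lower bound to randomized ones.

With many players the picture is far from complete. Every known improvement over MWU deteriorates as $N$ grows, while the two-player lower bound does not depend on $N$ at all. *Does a large number of players make equilibria inherently harder to learn?* And *what is the optimal error as a function of both $N$ and $T$?*

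Our main result is a lower bound that answers both questions for deterministic protocols. A protocol chooses a profile of mixed strategies in each round, sees the payoff vectors of all players, and finally outputs a distribution $\mu$ over action profiles. Its error $\operatorname{gap}(\mu)$ is the most that a player can gain by abandoning $\mu$ for a fixed action.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $N,T\ge2$ and $d\ge T^C$. For every deterministic $T$-round protocol there is a game with $N$ players, $d$ actions per player and payoffs in $[0,1]$ on which the output $\mu$ satisfies*
$$\operatorname{gap}(\mu)=\Omega\left(\frac1{\ln^{11}T}\cdot\min\left\{\frac1{\sqrt T},\ \frac N{T^{3/2}}\right\}\right).$$

The theorem places no limit on communication, storage, computation or numerical precision. It therefore covers all deterministic dynamics in which the payoffs are initially unknown, with any rule for averaging the play. It also applies to correlated and Nash equilibria, since these are coarse correlated equilibria.

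When $T\le N$, the theorem says that nothing improves on MWU by more than logarithmic factors. Taking $T=N$ shows that the factor $\sqrt N$ in [24, 9] cannot be replaced by a smaller power of $N$. When $T>N$, the theorem raises the two-player lower bound by a factor of about $N$. This too is the right answer:

**Theorem 2.** *For all $N,d,T\ge2$ there is a deterministic $T$-round protocol whose output $\mu$ satisfies, on every game with $N$ players, $d$ actions per player and payoffs in $[0,1]$,*
$$\operatorname{gap}(\mu)=O\left(\min\left\{\sqrt{\frac{\ln d}T},\ \frac{N\ln^{11/2}(NdT)}{T^{3/2}}\right\}\right).$$
*The output is a weighted average of product distributions played by the protocol.*

So the rate $\sqrt N/T$ is optimal only when $T$ is about $N$. The optimal error is smaller both before and after that point.

**Future work.** Theorem 1 concerns deterministic protocols and games with many actions. We do not know whether randomization can improve the dependence on $N$, nor the exact rate when $d$ is small. The protocol of Theorem 2 serves to show that the lower bound is tight. It pools the observations of the players, has large storage, and uses a Brouwer fixed point in each step. We make no claim that its rate is attainable under the storage and computation restrictions of [5].

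**Structure.** Section 2 defines the model and outlines the proofs. Sections 3 to 5 give the proof of Theorem 1, with the technical lemmas proved in Sections 6 and 7. Section 8 proves Theorem 2.

## 2. Games, Protocols, and Outline of the Approach

### 2.1. Games and Coarse Correlated Equilibria.

Player $i\in[N]$ has a set $A_i$ of $d$ actions and a payoff function $u_i:A_1\times\dots\times A_N\to[0,1]$, extended multilinearly to mixed strategies. We take the sets $A_i$ to be disjoint, and write $\mathcal A$ for their union and $A_{-i}$ for $\prod_{j\ne i}A_j$. For a distribution $\mu$ over action profiles, let
$$\operatorname{gap}(\mu)=\max_{i\in[N]}\ \max_{b\in A_i}\ \mathbb E_{a\sim\mu}\left[u_i(b,a_{-i})-u_i(a)\right].$$
We call $\mu$ an *$\epsilon$-approximate coarse correlated equilibrium* if $\operatorname{gap}(\mu)\le\epsilon$. A tilde in asymptotic notation hides factors polylogarithmic in the parameters.

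### 2.2. Protocols with Payoff-Vector Feedback.

A *protocol* knows $N$, $d$ and $T$, but not the payoffs. In round $t$ it chooses mixed strategies $x^t=(x^t_1,\dots,x^t_N)$ and observes the real numbers $u_i(b,x^t_{-i})$ for all $i$ and all $b\in A_i$. After $T$ rounds it outputs $\mu$. In a deterministic protocol, each choice is a function of the earlier observations.

**Comparison with models in the literature:** The feedback is that of [5] and of the later work on fast no-regret learning, but we drop all restrictions on what the players may do with it.

- Unlike the uncoupled players of Hart and Mas-Colell [11], our players do not know their own payoff functions in advance.
- Hart and Nisan [12] prove exponential lower bounds for deterministic algorithms that query *pure* profiles. Expected payoffs are far more powerful, as MWU and the algorithm of Papadimitriou and Roughgarden [21] show.
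- The lower bounds of Anagnostides, Kalavasis and Sandholm [2] rest on computational assumptions. Those of Tsuchiya [27] are unconditional and concern two players.

Exact feedback is a real obstacle to lower bounds. If the payoffs come from a known finite set, one exact query can reveal the whole game [3, 10].

We use two known results.

**Proposition 3** ([8]). *If all players run MWU for $T$ rounds, the uniform average of the product distributions they play has gap $O(\sqrt{\ln d/T})$.*

**Proposition 4** ([16]). *For large $T$, every deterministic $T$-round protocol has gap $\Omega\big(T^{-3/2}(\ln T)^{-1/2}\big)$ on some two-player constant-sum game with $T^3$ actions per player.*

Proposition 4 is the case $p=1$ of Theorem 5.1 in [16]. One replaces their matrix $A$ by $[A,-A]$ to pass from the $\ell_1$ ball to the simplex. In a constant-sum game, the marginals of $\mu$ have duality gap at most $2\operatorname{gap}(\mu)$.

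### 2.3. Outline of our Approach.

The hard game has about $N$ *stages*, and each takes about $T/N$ rounds to explore. A single hidden deviation must be profitable in all stages. With polynomially many actions, it can differ from uniform play by only about $N^{-1/2}$ in each of them. A two-player chain of length $T/N$ gives error $(T/N)^{-3/2}$, so we aim for
$$N^{-1/2}\cdot(T/N)^{-3/2}=N/T^{3/2}.$$

- In Section 3 we build the game from a table of hidden signs. Each stage is a linear chain in the style of [16], played between all pairs of players. The players pass a stage when the sum of $N$ hidden statistics crosses a threshold. Hiding information behind successive thresholds is a standard device in optimization lower bounds [18, 4].

- To reach the rate above, we must scale the pairwise payoffs by $N^{-1/2}$ rather than $N^{-1}$, and this can make total payoffs large. We add *guards* that switch a chain off when this happens, while keeping the deviation profitable. The stage and guard that apply to a pair are determined by the *other* $N-2$ players. This keeps the game exactly zero-sum.

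- In Section 4 we describe a resisting oracle in the sense of Nemirovski and Yudin [20]. The orthogonality argument of [16] is not enough here, because the stage and guard weights are nonlinear in the table. Our adversary instead reveals a random table entry by entry, and answers with the *conditional expectation* of the game. An action with too much influence on earlier answers is frozen, and its remaining entries are never revealed. Earlier answers then drift very little, and the Hahn–Banach theorem lets us cancel the drift exactly.

- In Section 8 we give the matching protocol. It adapts two ideas of [14, 15]: learning a model of the payoffs so as to take long steps, and controlling the movement of the strategies at all time scales.

## 3. A Game with Many Stages

### 3.1. Parameters.

In Sections 3, 4, 6 and 7, $T$ is larger than a suitable absolute constant. Put
$$\Lambda=\lceil\ln T\rceil,\qquad R=\Lambda^4,\qquad r=\Lambda^2,\qquad d=T^{60},$$
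and assume $4R^2\le N\le T$. Section 5 reduces Theorem 1 to this case. A quantity is *negligible* if it is $T^{-\omega(1)}$, uniformly in everything else. Define
$$G=\left\lfloor\frac N{4R^2}\right\rfloor,\qquad h=\left\lceil\frac{T+1}G\right\rceil,\qquad q=rh,\qquad k=4q,\qquad M=Gk,$$
$$\tau=\frac R{\sqrt N},\qquad\beta=\frac\tau{\sqrt q},\qquad\kappa=\frac\tau{2q^{3/2}}.$$
There are $G$ stages. Each is a chain of length $k$ and will absorb $h$ rounds. Since $4R^2\le h\le16R^2T/N$, we have
$$q\ge\Lambda^{10},\quad M\le T^2,\quad2\sqrt{Nk}\le T,\quad2\kappa\Lambda\sqrt N\le1,\quad\kappa\ge\frac N{128\Lambda^{11}T^{3/2}}\ge T^{-2}.\tag{1}$$

### 3.2. Chains and the Hidden Deviation.

The game is determined by a table $\Phi\in\{\pm1\}^{\mathcal A\times M}$. The row $\phi(b)$ is the *type* of action $b$. The columns are the pairs $(\ell,e)\in[G]\times[k]$, and column $(\ell,e)$ has number $(\ell-1)k+e$. When an action appears as the argument of a function of types, it stands for its type.

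For $\phi,\phi'\in[-1,1]^M$, adopt the convention $\phi_{\ell,0}=\phi'_{\ell,0}=\beta$ and define
$$C_\ell(\phi,\phi')=\frac1{\sqrt k}\sum_{e=0}^{k-1}\left(\phi_{\ell,e}\phi'_{\ell,e+1}-\phi_{\ell,e+1}\phi'_{\ell,e}\right),\qquad\theta_\ell(\phi)=\frac1{\sqrt q}\sum_{j=q+1}^{2q}\phi_{\ell,2j}.$$
The function $C_\ell$ is antisymmetric, and affine in each argument. We call its $e$-th summand the $e$-th *link*. The statistic $\theta_\ell$ involves only the second half of the stage.

The hidden deviation will have mean type close to the vector $\zeta$ given by
$$\zeta_{\ell,2j}=\beta,\qquad\zeta_{\ell,2j+1}=-\beta\min\left\{1,\frac{2q-j}q\right\}.$$

**Lemma 5.** *We have $\|\zeta\|_2\le1$, and $C_\ell(\zeta,\phi)=\kappa(\tau-\theta_\ell(\phi))$ for all $\ell$ and $\phi$.*

*Proof.* First, $\|\zeta\|_2^2\le Gk\beta^2=4G\tau^2\le1$. Next, drop the index $\ell$ and put $\zeta_{k+1}=0$, in agreement with the formula above. Then
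$$\sqrt k\,C(\zeta,\phi)=-\beta\zeta_1+\sum_{e=1}^k\phi_e(\zeta_{e-1}-\zeta_{e+1}).$$
The difference $\zeta_{e-1}-\zeta_{e+1}$ equals $-\beta/q$ if $e=2j$ with $j>q$, and is zero otherwise. So the right side is $\beta^2-\beta\theta(\phi)/\sqrt q=\sqrt k\,\kappa(\tau-\theta(\phi))$. □

### 3.3. Modes and Payoffs.

For a profile $a$ and a set $I\subseteq[N]$ of omitted players, let
$$\Theta^I_\ell=\frac1{\sqrt N}\sum_{j\notin I}\theta_\ell(a_j),\qquad Y^I_{\ell,b}=\frac1{\sqrt N}\sum_{j\notin I}C_\ell(b,a_j)\quad(b\in\mathcal A).$$
These statistics define a probability distribution $p^I$ over *modes*. Stage $\ell$ has a *chain mode* $(\ell,0)$ and *guard modes* $(\ell,b,\pm)$ for $b\in\mathcal A$. There is also a *final mode* $\bot$. Suppressing the superscript $I$, put
$$\sigma_\ell=\frac1{1+\exp(R/2-\Theta_\ell)},\qquad P_\ell=\sigma_1\cdots\sigma_{\ell-1}(1-\sigma_\ell),\qquad p_\bot=\sigma_1\cdots\sigma_G.$$
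Thus $\sigma_\ell$ is the probability of passing stage $\ell$, and $P_\ell$ is the probability of stopping there. A mode $m$ of stage $\ell$ has probability $p_m=P_\ell\,\rho_m$, where
$$\rho_{\ell,0}=\frac1{Z_\ell},\qquad\rho_{\ell,b,\pm}=\frac{\exp(\pm Y_{\ell,b}-R/2)}{Z_\ell},$$
and $Z_\ell$ makes these numbers sum to one.

Each mode carries an antisymmetric pairwise payoff:
$$K_{\ell,0}=C_\ell,\qquad K_{\ell,b,\pm}(\phi,\phi')=\pm\kappa\left(C_\ell(b,\phi')-C_\ell(b,\phi)\right),\qquad K_\bot=0.$$
For $\phi\in[-1,1]^M$ define
$$U_i(\phi;a_{-i})=\frac1{\sqrt N}\sum_{j\ne i}\sum_mp_m^{\{i,j\}}K_m(\phi,a_j).$$
The right side does not involve $a_i$. The payoff of player $i$, before rescaling, is $U_i(a)=U_i(\phi(a_i);a_{-i})$. By antisymmetry, $\sum_iU_i(a)=0$ for every $a$.

The function $U_i(\phi;a_{-i})$ is affine in $\phi$. Let $F_{i,c}(a_{-i})$ be the coefficient of column $c$. Since $|K_m|\le2\sqrt k$, (1) shows that for every table
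$$|U_i(\phi;a_{-i})|\le T\ \text{ for all }\phi\in[-1,1]^M,\qquad\text{and hence}\qquad\sum_c|F_{i,c}(a_{-i})|\le T.\tag{2}$$

### 3.4. Three Properties of the Game.

Call a table *typical* if $|\theta_\ell(b)|\le\Lambda$ and $|C_\ell(b,b')|\le\Lambda$ for all $\ell,b,b'$. The first property is that payoffs are small, and that deviating to $\zeta$ pays unless all stages are passed.

**Lemma 6.** *A uniformly random table is typical except with negligible probability. For a typical table, every profile $a$ satisfies $|U_i(a)|\le R-1$ for all $i$, and*
$$\frac1N\sum_{i=1}^N\left(U_i(\zeta;a_{-i})-U_i(a)\right)\ge\kappa R\left(\frac15-p^\emptyset_\bot(a)\right).$$

The second is that knowledge of some initial columns gives access only to the next few.

**Lemma 7.** *Let $n=(\ell-1)k+o$, where $\ell\in[G]$ and $0\le o\le2q-2r$. Fix the first $n$ columns of $\Phi$ arbitrarily, and draw the others uniformly. For every profile $a$, player $i$ and column $c>n+2r$, both $\mathbb E[p^\emptyset_\bot(a)]$ and $|\mathbb E[F_{i,c}(a_{-i})]|$ are negligible.*

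The third is that few rows of the table matter at any one profile. Define the *involvement* of action $b$ by
$$\iota_b(\Phi;i,a_{-i})=\mathbf 1[b\text{ occurs in }a_{-i}]+\sum_{j\ne i}\sum_{\ell}\left(\rho^{\{i,j\}}_{\ell,b,+}+\rho^{\{i,j\}}_{\ell,b,-}\right).$$

**Lemma 8.** *Fix $i$ and $a_{-i}$. Then $\sum_b\iota_b(\Phi)\le T^2$. If $\Phi$ and $\Phi'$ differ only in row $b$, then for every fixed $\phi\in[-1,1]^M$ the values of $U_i(\phi;a_{-i})$ under the two tables differ by at most $2T(\iota_b(\Phi)+\iota_b(\Phi'))$. The same bound holds for each $F_{i,c}(a_{-i})$.*

These lemmas are proved in Section 6.

## 4. The Adversary

Fix a deterministic protocol, and extend it arbitrarily to observations that come from no game. The adversary draws $\Phi$ uniformly and reveals its entries, to itself, one at a time. Which entry is revealed next depends only on the entries already revealed. So the unrevealed entries always remain independent and uniform. We write $\bar{\mathbb E}$ for expectation conditioned on the entries revealed so far.

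**The schedule.** For $0\le t\le T$, write $t=(\ell-1)h+j$ with $0\le j<h$, and put $n_t=(\ell-1)k+2rj$. Put $n_{T+1}=M$. Each of $n_0,\dots,n_T$ has the form required by Lemma 7, and $n_t\ge n_{t-1}+2r$ for $1\le t\le T$.

**The answers to be protected.** Let $V_i^t\subseteq\ell_1(A_{-i})$ be the span of the product distributions $x^1_{-i},\dots,x^t_{-i}$. The queries may be almost linearly dependent, so we work with a better basis. By Auerbach's lemma, $V_i^t$ has a basis of signed measures of norm one whose coordinate functionals also have norm one. Let $\mathcal B_t$ be the set of pairs $(i,\nu)$ with $\nu$ in the chosen basis of $V_i^t$. Put $\mathcal B_0=\mathcal B_{T+1}=\emptyset$. Define
$$J_b^t(\Phi)=\sum_{(i,\nu)\in\mathcal B_{t-1}\cup\mathcal B_t}\int\iota_b(\Phi;i,a_{-i})\,d|\nu|(a_{-i}).$$
Since $|\mathcal B_t|\le T^2$, Lemma 8 gives $\sum_bJ_b^t\le2T^4$. Let $\gamma=T^{-30}$.

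**Algorithm 1** (The adversary). Initially no entry is revealed and no action is frozen. For $t=1,\dots,T+1$:

1. If $t\le T$, receive the query $x^t$. If $t=T+1$, receive the output $\mu$.
2. *(Phase $t$.)* For $c=n_{t-1}+1,\dots,n_t$, and for each $b\in\mathcal A$ in a fixed order, perform *step $(c,b)$*: compute $w_{c,b}=\bar{\mathbb E}[J_b^t]$. If $w_{c,b}>\gamma$, freeze $b$ permanently. If $b$ is not frozen, reveal $\Phi_{b,c}$.
3. Put $\bar U^t=\bar{\mathbb E}[U]$. Put $\Delta^1=0$. If $t\ge2$, then for each $i$ and $\alpha\in A_i$, let $\Delta_i^t(\alpha,\cdot)$ be a function on $A_{-i}$ of least sup norm that has the same integral as $(\bar U_i^t-\bar U_i^{t-1})(\alpha,\cdot)$ against every element of $V_i^{t-1}$.
4. Put $H^t=\bar U^t-\sum_{s\le t}\Delta^s$. If $t\le T$, answer the query according to the game $\frac12+\frac1{2R}H^t$.

The final game is $u=\frac12+\frac1{2R}H^{T+1}$.

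By construction, $H^t$ and $H^{t-1}$ give the same answers to $x^1,\dots,x^{t-1}$. Hence all answers agree exactly with the final game, and the protocol outputs $\mu$ when it is run on $u$.

The next two lemmas are proved in Section 7. They say that the corrections are tiny, and that freezing does not destroy the hidden deviation.

**Lemma 9.** *With probability $1-o(1)$, at most $T^{37}$ actions are frozen and $\|\Delta^t\|_\infty\le4T^{-7}$ for all $t$.*

**Lemma 10.** *With probability $1-o(1)$, every player $i$ has a mixed strategy $y_i$, determined by the revealed entries and supported on actions that are never frozen, such that $\|\mathbb E_{b\sim y_i}\phi(b)-\zeta\|_\infty\le T^{-5}$.*

## 5. The Lower Bound

*Proof of Theorem 1.* A protocol may ignore extra rounds, actions may be duplicated, and players with constant payoffs and no influence may be added. So we may assume that $T$ is large, that $N\le T$, and that $d=T^{60}$. We must then show that the gap is $\Omega(N\Lambda^{-11}T^{-3/2})$. If $N<4R^2=4\Lambda^8$, this follows from Proposition 4.

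Otherwise run Algorithm 1, and let $\bar{\mathbb E}$ refer to the end of the run. The output $\mu$ depends only on the first $n_T$ columns. So by Lemma 7, $\int p_\bot^\emptyset\,d\mu$ has negligible expectation. By Lemma 6, so does the indicator that $\Phi$ is not typical. Markov's inequality shows that, with probability $1-o(1)$,
$$\bar{\mathbb E}\left[\int p_\bot^\emptyset\,d\mu\right]\le T^{-10}\qquad\text{and}\qquad\bar{\mathbb E}\left[\mathbf 1[\Phi\text{ is not typical}]\right]\le T^{-10}.\tag{3}$$
Fix a run in which (3) and the conclusions of Lemmas 9 and 10 hold. Write $H=H^{T+1}$ and $\bar U=\bar U^{T+1}$.

Lemma 9 gives $\|H-\bar U\|_\infty\le4T^{-6}$. Together with Lemma 6, (2) and (3), this gives $\|H\|_\infty\le R$. So $u$ has payoffs in $[0,1]$.

The types in the support of $y_i$ are fully revealed, and $U_i(\phi;a_{-i})$ is affine in $\phi$. By Lemma 10 and (2),
$$\left|\bar U_i(y_i,a_{-i})-\bar{\mathbb E}[U_i(\zeta;a_{-i})]\right|\le T^{-4}.$$
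Now apply $\bar{\mathbb E}$ to the inequality of Lemma 6, using (2) for tables that are not typical, and integrate against $\mu$. By (3),
$$\frac1N\sum_i\mathbb E_{a\sim\mu}\left[H_i(y_i,a_{-i})-H_i(a)\right]\ge\frac{\kappa R}5-O(T^{-4})\ge\frac{\kappa R}6,$$
where the last step uses $\kappa\ge T^{-2}$. Some player therefore gains at least $\kappa R/6$ in $H$ from some pure action. In the game $u$, by (1),
$$\operatorname{gap}(\mu)\ge\frac\kappa{12}\ge\frac N{1536\,\Lambda^{11}T^{3/2}}.\qquad\square$$

**Remark 11.** *The proof never uses that the queries are product distributions. Theorem 1 therefore holds even if a mediator may correlate the players' actions in every round, with player $i$ observing the expected payoff of each of his actions against the joint distribution of the others.*

## 6. Detailed Analysis of the Game

### 6.1. Bounding the Payoffs and the Regret.

*Proof of Lemma 6.* We have $C_\ell(b,b)=0$. For $b\ne b'$ and fixed $\phi(b')$, the quantity $C_\ell(b,b')$ is an affine function of $k$ independent signs. Its coefficients are at most $2/\sqrt k$ and its constant term is at most $1$ in absolute value. By Hoeffding's inequality, $|C_\ell(b,b')|>\Lambda$ has probability $\exp(-\Omega(\Lambda^2))$. The same holds for $\theta_\ell(b)$. A union bound proves the first claim.

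Fix a typical table and a profile $a$. Quantities without a superscript refer to $I=\emptyset$.

*Omitting two players changes little.* We claim that for all $i\ne j$,
$$\sum_m\left|p_m^{\{i,j\}}-p_m\right|\le\frac{4\Lambda^2}{\sqrt N}.\tag{4}$$
Move all the statistics $\Theta_\ell$ and $Y_{\ell,b}$ linearly, in unit time, from their values for $\emptyset$ to their values for $\{i,j\}$. Each moves at speed at most $v=2\Lambda/\sqrt N$. Along the way,
$$|(\ln\rho_m)'|\le2v,\qquad|(\ln(1-\sigma_\ell))'|\le v,\qquad|(\ln\sigma_\ell)'|\le v(1-\sigma_\ell)\le v\ln\frac1{\sigma_\ell}.$$
Write $P_{G+1}=p_\bot$. It follows that $|P_\ell'|\le vP_\ell(1+\ln(1/P_\ell))$ for $\ell\le G+1$. The entropy of $(P_1,\dots,P_{G+1})$ is at most $\ln(G+1)\le\Lambda$. So $\sum_m|p_m'|\le v(3+\Lambda)\le2\Lambda v$, which gives (4).

*The payoffs.* In a guard mode, $|K_m(a_i,a_j)|\le2\kappa\Lambda$. So by (1) the guard modes contribute at most $1$ to $|U_i(a)|$. In the chain modes, replace $p^{\{i,j\}}$ by $p$. By (4) this changes their contribution by at most $4\Lambda^3$. Since $C_\ell(a_i,a_i)=0$, what remains is
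$$\sum_\ell P_\ell\,\rho_{\ell,0}\,Y_{\ell,a_i}.$$
The guards of action $a_i$ ensure that $\rho_{\ell,0}\le\min\{1,\exp(R/2-|Y_{\ell,a_i}|)\}$. Hence $\rho_{\ell,0}|Y_{\ell,a_i}|\le R/2$, and
$$|U_i(a)|\le R/2+4\Lambda^3+1\le R-1.$$

*The regret.* Since $\sum_iU_i(a)=0$, it suffices to bound $\sum_iU_i(\zeta;a_{-i})$ from below. Lemma 5 and (1) give $|C_\ell(b,\zeta)|\le2\kappa\Lambda\le1/\sqrt N$. Hence $|K_m(\zeta,a_j)|\le2\kappa\Lambda$ for every mode. Define the *score* of mode $m$ by
$$S_m=\frac1{\kappa\sqrt N}\sum_jK_m(\zeta,a_j).$$
By (4),
$$\sum_iU_i(\zeta;a_{-i})\ge\kappa(N-1)\left(\sum_mp_mS_m-8\Lambda^3\right).\tag{5}$$
The scores satisfy $|S_m|\le2\Lambda\sqrt N$, and
$$S_{\ell,0}=R-\Theta_\ell,\qquad S_{\ell,b,\pm}\ge\pm Y_{\ell,b}-1,\qquad S_\bot=0.$$
If $S_{\ell,0}<R/4$, then $1-\sigma_\ell\le\exp(R/2-\Theta_\ell)\le\exp(-R/4)$. If $S_{\ell,b,\pm}<R/4$, then $\rho_{\ell,b,\pm}\le\exp(1-R/4)$. So every mode other than $\bot$ with score below $R/4$ has negligible probability. There are polynomially many modes, and therefore
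$$\sum_mp_mS_m\ge\frac R4(1-p_\bot)-1.$$
Substituting in (5) proves the lemma, because $\Lambda^3=o(R)$ and $N\ge4R^2$. □

### 6.2. Distant Columns are Invisible.

*Proof of Lemma 7.* All columns in $\theta_\ell$ are random, and different players have different actions. So for every $I$, the statistic $\Theta_\ell^I$ is a sum of at most $Nq$ independent signs, each multiplied by $(Nq)^{-1/2}$. Hence
$$\mathbb E[\sigma_\ell^I]\le\mathbb E[\exp(\Theta_\ell^I-R/2)]\le\exp((1-R)/2),\tag{6}$$
which is negligible. The final mode and the modes of later stages have total probability at most $\sigma_\ell^I$. This proves the claim for $p_\bot^\emptyset$, and for every column $c$ of a later stage.

It remains to treat $c=(\ell,e)$ with $e>o+2r$. In the chain mode, the coefficient of $\phi_c$ in $K_m(\phi,a_j)$ is
$$k^{-1/2}\left(\phi_{\ell,e+1}(a_j)-\phi_{\ell,e-1}(a_j)\right),$$
where the first term is absent if $e=k$. In the guard mode $(\ell,b,\pm)$ it is $\pm\kappa$ times the same expression with $b$ in place of $a_j$. So $F_{i,c}$ is a combination, with coefficients at most $1$ in absolute value, of polynomially many terms
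$$P_\ell^I\,\rho_m^I\,\phi_{\ell,e'}(b),\qquad e'>o+r,$$
with $m$ a mode of stage $\ell$. The factor $\sigma_1^I\cdots\sigma_{\ell-1}^I$ of $P_\ell^I$ is fixed. By (6), the factor $1-\sigma_\ell^I$ can be replaced by $1$ at negligible cost. It therefore suffices to show that $\mathbb E[\rho_m^I\,\phi_{\ell,e'}(b)]$ is negligible.

For $\xi\in\{\pm1\}^r$, let $\Phi^\xi$ be obtained from $\Phi$ by multiplying each column $(\ell,f)$ by $\prod_{s:\,o+s<f}\xi_s$. This leaves the first $n$ columns alone and preserves the distribution of $\Phi$. It multiplies link $o+s$ by $\xi_s$ for each $s\in[r]$, and leaves all other links unchanged. It multiplies $\phi_{\ell,e'}(b)$ by $\xi_1\cdots\xi_r$.

Let $g(\xi)$ be the value of $\rho_m^I$ under $\Phi^\xi$. It suffices to show that $\mathbb E_\xi[g(\xi)\,\xi_1\cdots\xi_r]$ is negligible for all $\Phi$ outside an event of negligible probability.

Put $z_f=N^{-1/2}\sum_{j\notin I}\phi_{\ell,f}(a_j)$. Except with negligible probability, $|z_f|\le\Lambda$ for all $f>o$. Fix such a table. For every action $b'$, the value of $Y^I_{\ell,b'}$ under $\Phi^\xi$ is an affine function of $\xi$. The coefficient of $\xi_s$ is
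$$k^{-1/2}\left(\phi_{\ell,o+s}(b')\,z_{o+s+1}-\phi_{\ell,o+s+1}(b')\,z_{o+s}\right),$$
which is at most $2\Lambda/\sqrt k$ in absolute value.

Use these affine functions to extend $g$ to complex $\xi$. If $|\operatorname{Im}\xi_s|\le2$ for all $s$, then by (1) every $Y^I_{\ell,b'}$ has imaginary part at most $4r\Lambda/\sqrt k\le1$ in absolute value. Every summand of $Z_\ell$ then has real part at least half its modulus. So $g$ is holomorphic on this region, with $|g|\le2$.

By Cauchy's estimate, $|\partial_1\cdots\partial_rg|\le2^{1-r}$ at real points. Hence
$$\left|\mathbb E_\xi[g(\xi)\,\xi_1\cdots\xi_r]\right|=2^{-r}\left|\int_{[-1,1]^r}\partial_1\cdots\partial_rg\right|\le2^{1-r}.$$
This is negligible, since $r=\Lambda^2$. □

### 6.3. Few Rows Matter.

*Proof of Lemma 8.* Summing the definition over $b$ gives $\sum_b\iota_b\le(N-1)(1+G)\le T^2$.

If $b$ occurs in $a_{-i}$, the bound on the difference follows from (2). Suppose it does not. Then changing row $b$ leaves each $P_\ell^{\{i,j\}}$ unchanged. Within stage $\ell$, it changes the unnormalized weight and the payoff of only the two modes $(\ell,b,\pm)$.

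Fix $j$ and $\ell$. The $\rho^{\{i,j\}}$-average of $K_m(\phi,a_j)$, conditioned on $m\ne(\ell,b,\pm)$, is thus the same under both tables. Under either table, the unconditioned average differs from it by at most
$$4\sqrt k\left(\rho^{\{i,j\}}_{\ell,b,+}+\rho^{\{i,j\}}_{\ell,b,-}\right).$$
Summing over $j$ and $\ell$, and using $4\sqrt k\le2T$, gives the bound for $U_i$. The bound for $F_{i,c}$ follows because $F_{i,c}$ is half the difference of two values of $U_i(\cdot\,;a_{-i})$. □

## 7. Detailed Analysis of the Adversary

### 7.1. Bounding the Drift.

We use the following form of Azuma's inequality. Suppose that each increment of a martingale is a predictable number times a fresh uniform sign. Then the probability that the martingale ever moves by $x$ from its start, while the sum of its squared increments is at most $v$, is at most $2\exp(-x^2/2v)$.

*Proof of Lemma 9.* Let $W=\sum_{c,b}w_{c,b}$. For a column $c$ of phase $t$, the tower property gives
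$$\mathbb E\sum_bw_{c,b}=\mathbb E\sum_bJ_b^t\le2T^4.$$
So $\mathbb E[W]\le2T^6$, and $W\le T^7$ with probability $1-o(1)$. On this event at most $W/\gamma\le T^{37}$ actions are frozen.

Fix $t\le T$ and $(i,\nu)\in\mathcal B_t$. This pair is determined before phase $t$ begins, and it is counted in both $J^t$ and $J^{t+1}$. For a column $c$ and an action $\alpha\in A_i$, put
$$X_c=\int F_{i,c}\,d\nu,\qquad X_\alpha=\int U_i(\phi(\alpha);\cdot)\,d\nu.$$
When an entry is revealed, the conditional expectation of either variable moves by a uniform sign times half the difference between its two possible new values.

*The coefficients.* In phases $t$ and $t+1$, Lemma 8 shows that step $(c',b)$ moves $\bar{\mathbb E}[X_c]$ by at most $2Tw_{c',b}$. An entry is revealed only if $w_{c',b}\le\gamma$. So when $W\le T^7$, the squared increments sum to at most
$$4T^2\gamma W\le4T^{-21}.$$
By Azuma's inequality, the probability that $W\le T^7$ and $\bar{\mathbb E}[X_c]$ moves by $T^{-10}$ during these two phases is at most $2\exp(-T/8)$.

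Let $c>n_t$. Then $c>n_{t-1}+2r$. At the start of phase $t$, no entry beyond column $n_{t-1}$ has been revealed. Averaging Lemma 7 over the unrevealed entries of the first $n_{t-1}$ columns, and using $\|\nu\|_1=1$, shows that $\bar{\mathbb E}[X_c]$ is negligible at that moment. So outside the exceptional events,
$$|\bar{\mathbb E}[X_c]|\le2T^{-10}\quad\text{throughout phase }t+1,\text{ for every }c>n_t.\tag{7}$$

*The payoffs.* Now follow $\bar{\mathbb E}[X_\alpha]$ during phase $t+1$. A step $(c,b)$ with $b\ne\alpha$ moves it by at most $2Tw_{c,b}$. As above, these steps together move it by at most $T^{-10}$, outside an event of probability $2\exp(-T/8)$.

Consider a step $(c,\alpha)$ that reveals an entry. Let $\Phi^+$ and $\Phi^-$ be the table with this entry set to $+1$ and $-1$. Let $\phi^0$ be $\phi(\alpha)$ with this entry set to $0$. With superscripts $\pm$ indicating the table,
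$$X_\alpha^+-X_\alpha^-=\int\left(U_i^+(\phi^0;\cdot)-U_i^-(\phi^0;\cdot)\right)d\nu+X_c^++X_c^-.$$
By Lemma 8 and (7), this step moves $\bar{\mathbb E}[X_\alpha]$ by at most
$$2T\gamma+|\bar{\mathbb E}[X_c]|\le3T^{-10}.$$
There are at most $M\le T^2$ such steps. Altogether,
$$\left|\int(\bar U_i^{t+1}-\bar U_i^t)(\alpha,\cdot)\,d\nu\right|\le4T^{-8}.\tag{8}$$

There are polynomially many choices of $t,i,\nu,c,\alpha$. So with probability $1-o(1)$, (8) holds for all of them. The basis of $V_i^t$ has at most $T$ elements and coordinate functionals of norm one. Hence integration against $(\bar U_i^{t+1}-\bar U_i^t)(\alpha,\cdot)$ is a functional of norm at most $4T^{-7}$ on $V_i^t$. By the Hahn–Banach theorem, it extends to $\ell_1(A_{-i})$ with the same norm. The extension is given by a function of sup norm at most $4T^{-7}$, so $\|\Delta^{t+1}\|_\infty\le4T^{-7}$. □

### 7.2. Realizing the Deviation.

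*Proof of Lemma 10.* Give action $b$ the weight $\lambda(b)=\prod_c(1+\zeta_c\Phi_{b,c})>0$. By Lemma 5,
$$\mathbb E[\lambda(b)]=1,\qquad\mathbb E[\lambda(b)\phi(b)]=\zeta,\qquad\mathbb E[\lambda(b)^2]\le\exp(\|\zeta\|_2^2)\le3.$$
The rows of $\Phi$ are independent and $d=T^{60}$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ every player $i$ satisfies
$$\Big|\frac1d\sum_{b\in A_i}\lambda(b)-1\Big|\le T^{-6},\qquad\Big\|\frac1d\sum_{b\in A_i}\lambda(b)\phi(b)-\zeta\Big\|_\infty\le T^{-6},\qquad\frac1d\sum_{b\in A_i}\lambda(b)^2\le T^2.$$
Suppose also that at most $T^{37}$ actions are frozen, as in Lemma 9. By Cauchy–Schwarz, the frozen actions contribute at most $T\sqrt{T^{37}/d}\le T^{-6}$ to each of the first two averages.

Let $y_i$ be proportional to $\lambda$ on the actions of $A_i$ that are never frozen. Their rows are fully revealed, so $y_i$ is determined by the revealed entries. Its mean type is within $O(T^{-6})\le T^{-5}$ of $\zeta$ in every coordinate. □

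## 8. A Protocol with the Optimal Rate

In this section we prove Theorem 2. The notation of Sections 3 to 7 is no longer in force. Norms are Euclidean (Frobenius for matrices) unless marked otherwise. Powers and products of vectors are taken entrywise.

Each step of the protocol is an approximately implicit update, as in the prox-method [19] and clairvoyant MWU [22]. Following [14, 15], a learned model of the payoffs allows these steps to be long. Following [15], we control movement at every dyadic time scale, which we do here by averaging. A logarithmic term in the potential keeps very negative regrets from hiding large positive ones, as in [7, 25].

Let $n=\lfloor T/2\rfloor$ be the number of steps. For a large absolute constant $C_0$ and a small one $c_0$, put
$$L=\lceil C_0\ln(NdT)\rceil,\qquad E=4NL^3,\qquad\delta=\sqrt{\frac{2E}n},\qquad\eta=\frac{c_0}{L^{3/2}\,\delta\sqrt E}.$$
By Proposition 3, it suffices to achieve gap $O(NL^{11/2}T^{-3/2})$. If $\delta>1$, then $T=O(NL^3)$ and MWU already does so. So assume $\delta\le1$.

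### 8.1. The Potential.

The state is a positive vector $s\in\mathbb R^{\mathcal A}$ of *slacks*, from which regret is subtracted. For $b\in A_i$ put
$$S_i=\sum_{b'\in A_i}s_{b'}^{-L},\qquad\pi_b=\frac{s_b^{-L}}{S_i},\qquad\omega_b=s_b^{-L}+\pi_b,\qquad\Psi(s)=\sum_i(S_i+\ln S_i).$$
Let $x(s)$ be the profile in which each player chooses $b$ with probability proportional to $s_b^{-L-1}$. Let $P(s)$ be the resulting product distribution.

Define the matrix $\Gamma$ by $\Gamma_{b,a}=u_i(b,a_{-i})-u_i(a)\in[-1,1]$ for $b\in A_i$. The regret vector $r(s)=\Gamma P(s)$ is learned by playing $x(s)$ once. We have $\partial\Psi/\partial s_b=-L\omega_b/s_b$, which for each player is proportional to his mixed strategy. Hence
$$\langle\nabla\Psi(s),r(s)\rangle=0.\tag{9}$$

With primes referring to a second state $s'$, define
$$D(s',s)=\Psi(s')-\Psi(s)-\langle\nabla\Psi(s),s'-s\rangle,$$
$$\operatorname{dist}(s,s')^2=\|s^{-L/2}-s'^{-L/2}\|^2+\|\sqrt\pi-\sqrt{\pi'}\|^2.$$

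**Lemma 12.** *For all positive $s$ and $s'$:*

*(a) $D(s',s)\ge\operatorname{dist}(s,s')^2$.*

*(b) If $s'=s(1+y)$ with $\|y\|_\infty\le\frac1{2L}$, then $D(s',s)\le3L^2\|\sqrt\omega\,y\|^2$.*

*(c) $\|\sqrt\omega-\sqrt{\omega'}\|\le\operatorname{dist}(s,s')$ and $\|\sqrt P-\sqrt{P'}\|\le5\operatorname{dist}(s,s')$.*

*Proof.* (a) As a function of $\xi=-L\ln s$, the potential is convex and increasing, and each $\xi_b$ is convex in $s$. So $D(s',s)$ is at least the corresponding Bregman distance in the variables $\xi$. That distance equals
$$\sum_b\left(f(s_b^{-L},s_b'^{-L})+f(\pi_b,\pi_b')\right),\qquad f(w,w')=w\ln\frac w{w'}-w+w'.$$
Now use $f(w,w')\ge(\sqrt w-\sqrt{w'})^2$.

(b) Since $\ln(S_i'/S_i)\le S_i'/S_i-1$, we have
$$D(s',s)\le\sum_b\omega_b\left((1+y_b)^{-L}-1+Ly_b\right).$$
By Taylor's theorem, each bracket is at most $3L^2y_b^2$.

(c) The first bound is the triangle inequality in the plane, applied to each $b$. For the second, $\sqrt{x_i}$ is the normalization of $(\sqrt{\pi_i})^{1+1/L}$, where $\pi_i$ is the restriction of $\pi$ to $A_i$. This power is $\frac32$-Lipschitz on $[0,1]$, and the vector being normalized has squared norm at least $d^{-1/L}\ge1/e$. So
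$$\|\sqrt{x_i}-\sqrt{x_i'}\|\le3\sqrt e\,\|\sqrt{\pi_i}-\sqrt{\pi_i'}\|\le5\|\sqrt{\pi_i}-\sqrt{\pi_i'}\|.$$
Finally,
$$\|\sqrt P-\sqrt{P'}\|^2=2-2\prod_i\langle\sqrt{x_i},\sqrt{x_i'}\rangle\le\sum_i\|\sqrt{x_i}-\sqrt{x_i'}\|^2.\qquad\square$$

### 8.2. The Protocol.

For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$. Let $\mathcal C(t)=\{t,t^-,t^{--},\dots,0\}$, with $\mathcal C(0)=\{0\}$. Put $K=\lfloor\log_2n\rfloor$. Then $|\mathcal C(t)|\le K+2\le L$ for $t\le n$.

Write $\omega_t,P_t,r_t$ for the values at the state $s_t$. The protocol maintains an estimate $\hat g_t$ of the matrix
$$g_t=2\operatorname{diag}(\sqrt{\omega_t})\,\Gamma\operatorname{diag}(\sqrt{P_t}).$$
It predicts $r(s)-r_t$ by the vector $m_t(s)$ obtained by clipping each entry of
$$\omega_t^{-1/2}\,\hat g_t\big(\sqrt{P(s)}-\sqrt{P_t}\big)$$
to $[-10\delta,10\delta]$.

**Algorithm 2.** Set $s_0$ and $K+1$ *reserve* vectors $z_0,\dots,z_K$ equal to $(2,\dots,2)$. Set matrices $\hat h_0,\dots,\hat h_{n-1}$ to zero. For $t=0,\dots,n-1$:

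1. PLAY $x(s_t)$ and record $r_t$. Put $\hat g_t=\sum_{\tau\in\mathcal C(t)}\hat h_\tau$.
2. Find $\lambda_t\in[0,1]$ and $\hat s_t=s_t-\lambda_t\eta(r_t+m_t(\hat s_t))$ such that $\operatorname{dist}(s_t,\hat s_t)\le\delta$, with equality unless $\lambda_t=1$.
3. PLAY $x(\hat s_t)$ and record $\hat r_t=r(\hat s_t)$. Put $v_t=\sqrt{P(\hat s_t)}-\sqrt{P_t}$.
4. For each $\tau\in\mathcal C(t)$, add $\frac1{25L\delta^2}\left(\sqrt{\omega_t}(\hat r_t-r_t)-\hat g_tv_t\right)v_t^{\mathrm T}$ to $\hat h_\tau$.
5. Put $s_t^+=s_t-\lambda_t\eta\hat r_t$.
6. With $j=j(t+1)$, let $s_{t+1}$ be the average of $s_t^+,z_0,\dots,z_j$. Then set each of $z_0,\dots,z_j$ to $s_{t+1}$.

Output $\mu=\sum_t\lambda_tP(\hat s_t)\big/\sum_t\lambda_t$.

**Lemma 13.** *If all entries of $s_t$ are at least $1/2$, then Line 2 has a solution in which all entries of $\hat s_t$ exceed $1/4$.*

*Proof.* For $(\lambda,m)\in[0,1]\times[-10\delta,10\delta]^{\mathcal A}$, put $s=\max\{1/4,\ s_t-\lambda\eta(r_t+m)\}$ entrywise. Map $(\lambda,m)$ to $(\lambda',m_t(s))$, where $\lambda'$ is $\lambda+\delta-\operatorname{dist}(s_t,s)$ clipped to $[0,1]$. By Brouwer's theorem this map has a fixed point.

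At the fixed point, $\operatorname{dist}(s_t,s)>\delta$ would force $\lambda=0$ and hence $s=s_t$, a contradiction. Likewise $\operatorname{dist}(s_t,s)<\delta$ forces $\lambda=1$. Finally, an entry equal to $1/4$ would give $\operatorname{dist}(s_t,s)\ge2^L-2^{L/2}>\delta$. So the truncation is inactive. □

Define the model error $a_t=(g_t-\hat g_t)v_t$ and the remainder $b_t=\sqrt{\omega_t}\,(\Gamma v_t^2)$. Since $P(\hat s_t)-P_t=2\sqrt{P_t}\,v_t+v_t^2$,
$$\sqrt{\omega_t}(\hat r_t-r_t)=g_tv_t+b_t.\tag{10}$$
Lemma 12(c) gives $\|v_t\|\le5\delta$. Therefore
$$\|\omega_t^{-1/2}g_tv_t\|_\infty\le10\delta,\qquad\|\Gamma v_t^2\|_\infty\le25\delta^2.\tag{11}$$

Put $Q_t=\sum_{\tau=1}^t\operatorname{dist}(s_\tau,s_{\tau^-})^2$. The next lemma is the standard energy bound for the least-mean-squares rule [13], applied to the increments of $g_t$.

**Lemma 14.** *If $\|\omega_\tau\|_1\le E$ for all $\tau\le t$, then $\sum_{\tau\le t}\|a_\tau\|^2=O\left(\delta^2E\,(L+LQ_t+n\delta^2)\right)$.*

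*Proof.* Put $h_0=g_0$ and $h_\tau=g_\tau-g_{\tau^-}$, so that $g_\tau=\sum_{\tau'\in\mathcal C(\tau)}h_{\tau'}$. We have $\|h_0\|^2\le4E$. By Lemma 12(c),
$$\|h_\tau\|\le2(1+5\sqrt E)\operatorname{dist}(s_\tau,s_{\tau^-}).$$
So the quantity $\sum_{\tau'\le t}\|h_{\tau'}-\hat h_{\tau'}\|^2$ starts at $O(E(1+Q_t))$.

Let $\alpha=1/(25L\delta^2)$. By (10), step $\tau$ changes this quantity by
$$-2\alpha\langle a_\tau,a_\tau+b_\tau\rangle+\alpha^2|\mathcal C(\tau)|\,\|v_\tau\|^2\|a_\tau+b_\tau\|^2\le\alpha\left(\|b_\tau\|^2-\|a_\tau\|^2\right).$$
The quantity stays nonnegative, and $\|b_\tau\|^2\le625\delta^4E$ by (11). Summing over $\tau$ proves the lemma. □

### 8.3. Bounding the Regret.

*Proof of Theorem 2.* Let $\Omega_t=\Psi(s_t)+\sum_j\Psi(z_j)$, evaluated at the start of step $t$. We show by induction that $s_t$ and all reserves are positive, and that
$$\Omega_t+\sum_{\tau<t}\operatorname{dist}(s_\tau,\hat s_\tau)^2\le2NL^3.\tag{12}$$
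Initially $S_i=d2^{-L}\le1$, so $\Omega_0\le NL$.

*Consequences of the hypothesis.* Line 6 preserves the sum of the state and the reserves. So
$$s_t+\sum_jz_j=2(K+2)\mathbf 1-\eta\sum_{\tau<t}\lambda_\tau\hat r_\tau.\tag{13}$$
By positivity, all entries of these vectors are at most $2L+\eta n\le e^L$. So $\ln S_i\ge-L^2$ for each of them, and
$$\Omega_t\ge\sum_iS_i(s_t)-NL^3.$$
With (12), this gives
$$\|\omega_t\|_1=N+\sum_iS_i(s_t)\le E\qquad\text{and}\qquad\sum_{\tau<t}\operatorname{dist}(s_\tau,\hat s_\tau)^2\le E.\tag{14}$$
In particular all entries of $s_t$ are at least $E^{-1/L}\ge1/2$, so Lemma 13 applies.

*Line 5.* Put $\varepsilon_t=\hat r_t-r_t-m_t(\hat s_t)$, so that $s_t^+=\hat s_t-\lambda_t\eta\varepsilon_t$. By (10) and (11), $\|\varepsilon_t\|_\infty\le45\delta$. Hence $\eta\|\varepsilon_t\|_\infty\le1/(8L)$. So $s_t^+$ is positive, and Lemma 12(b) applies to $D(s_t^+,\hat s_t)$.

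By (11), clipping only moves the prediction closer to $\omega_t^{-1/2}g_tv_t$. So $\|\sqrt{\omega_t}\,\varepsilon_t\|\le\|a_t\|+\|b_t\|$. Lemma 12(c) then gives
$$\|\sqrt{\omega(\hat s_t)}\,\varepsilon_t\|\le\|a_t\|+25\delta^2\sqrt E+45\delta^2.$$
By (9) at $\hat s_t$, and parts (a) and (b) of Lemma 12,
$$\Psi(s_t^+)-\Psi(s_t)=D(s_t^+,\hat s_t)-D(s_t,\hat s_t)\le O\left(L^2\eta^2(\|a_t\|^2+\delta^4E)\right)-\operatorname{dist}(s_t,\hat s_t)^2.$$

*Line 6.* Averaging preserves positivity. It lowers the total potential by the sum of $D(y,s_{t+1})$ over the averaged vectors $y$. Reserve $z_j$ is overwritten exactly at the multiples of $2^j$. So for $j=j(t+1)$ its old value is $s_{(t+1)^-}$. By Lemma 12(a), the decrease is at least $Q_{t+1}-Q_t$.

*Closing the induction.* Sum these estimates over steps $0,\dots,t$ and apply Lemma 14. Since $L^3\eta^2\delta^2E=c_0^2$ and $n\delta^2=8NL^3$,
$$\Omega_{t+1}+\sum_{\tau\le t}\operatorname{dist}(s_\tau,\hat s_\tau)^2\le NL+O(c_0^2)\,(Q_t+NL^2)-Q_{t+1}.$$
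For small $c_0$ the right side is at most $2NL^3$. This proves (12).

*The output.* A step with $\lambda_t<1$ has $\operatorname{dist}(s_t,\hat s_t)=\delta$. By (14) there are at most $E/\delta^2=n/2$ such steps, so $\sum_t\lambda_t\ge n/2$. The left side of (13) is positive at $t=n$. So every entry of $\sum_t\lambda_t\hat r_t$ is at most $2L/\eta$. Therefore
$$\operatorname{gap}(\mu)\le\frac{4L}{\eta n}=O\left(\frac{L^{5/2}E}{n^{3/2}}\right)=O\left(\frac{NL^{11/2}}{T^{3/2}}\right).\qquad\square$$
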